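# Cost Complexity at a Fixed Price per Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

I give a short proof of Hanneke's theorem that the cost complexity of Exact Learning lies between the General Identification Cost and $\log_2|\mathcal C|$ times that quantity. The proof covers arbitrary query types and costs, including queries with several valid answers, and it preserves the constant. The learner fixes a price per bit of information and asks any question guaranteed to be worth its cost. The bound on its spending is then immediate, and expanding one product shows that it cannot stop before identifying the target.

## 1 Introduction

A shopper need not find the best bargain in the store to avoid overpaying. It is enough to settle on a fair price and refuse anything more expensive. Can a learner buy information in the same way? How high must its price be if it is never to run out of acceptable questions?

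Hanneke [1] studied learning from a teacher who charges a known cost for each question. His main theorem (Theorem 2.1 there and here) determines the optimal worst-case cost, up to a factor $\log_2|\mathcal C|$, in terms of a combinatorial quantity called the *General Identification Cost*. In this paper, I prove that theorem by showing that any price per bit above the General Identification Cost is high enough. There are only $\log_2|\mathcal C|$ bits to buy, so the upper bound follows.

Section 2 defines the setting, compares the earlier arguments, and gives the complete proof, which uses no outside results. Section 3 recovers the consequence for pool-based Active PAC Learning. Section 4 discusses a refinement.

## 2 Active Exact Learning

Let $\mathcal C^*$ be the set of all functions from an instance space $\mathcal X$ to $\{0,1\}$. The learner knows a nonempty *concept space* $\mathcal C\subseteq\mathcal C^*$ containing an unknown *target* $f$.

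I identify an answer with the set of concepts consistent with it. A *query* $q$ is thus a family of subsets of $\mathcal C^*$, called its *answers*, whose union is $\mathcal C^*$. When asked $q$, the teacher may return any answer containing $f$. Answers may overlap, so the teacher can have a choice. Write $\mathcal Q$ for the set of queries. A *cost function* is a map $c:\mathcal Q\to[\alpha,\infty]$, where $\alpha>0$ is a constant. For $R\subseteq\mathcal Q$, put $c(R)=\sum_{q\in R}c(q)$. The *version space* is the set of concepts in $\mathcal C$ that belong to every answer received so far.

**Definition 2.1.** *A* learning algorithm *reduces the version space to $\{f\}$ by finitely many queries of finite cost, for every $f\in\mathcal C$ and all valid answers. The* cost complexity *$\mathit{CostComplexity}(\mathcal C,c)$ is the infimum of those $t\ge0$ for which some learning algorithm always spends at most $t$.*

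As in [1], computation is free, and the infimum of the empty set is $\infty$.

The queries above are the *effective queries* of [1]. That paper also allows several *actual queries* to represent one effective query, whose cost is the infimum of theirs. The distinction does not affect the bounds. Passing to effective queries never raises a cost. In the other direction, the learner below asks at most $|\mathcal C|-1$ queries, so it can be implemented by actual queries with arbitrarily small total excess cost.

### 2.1 Related Work

For membership queries, bounds of this kind go back to Moshkov [2] and Hegedüs [3]. There a halving argument is available, since any answer other than the majority answer removes at least half of the version space. That argument fails when answers overlap, as Section 2.3 illustrates.

Balcázar, Castro, and Guijarro [4] treated arbitrary queries of unit cost, and Hanneke [1] extended their analysis to arbitrary costs. His proof of the upper bound has four steps:

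1. The General Identification Cost is monotone in the concept space.
2. Every version space with at least two concepts admits a query that removes concepts in proportion to its cost.
3. An induction on $|\mathcal C|$ combines these facts to give the harmonic number $H_{|\mathcal C|-1}$ as a factor.
4. This number is at most $\log_2|\mathcal C|$.

Guillory and Bilmes [5] and Yuan and Tang [6] analyze greedy algorithms for submodular covering problems, again through a progress estimate at each step. The usual exponential-decay calculation from such an estimate gives the factor $1+\ln(|\mathcal C|-1)$, which exceeds $\log_2|\mathcal C|$ for $3\le|\mathcal C|\le6$. Szyfelbein [7] has recently given a simple polynomial-time algorithm whose cost is within a factor $3.65\log_2|\mathcal C|$ of the optimum, for queries with disjoint answers.

The proof below dispenses with steps 1, 3, and 4. It examines just one version space, the one at which the learner stops. From step 2 it keeps an idea that belongs to [4, 1]: assemble one unfavorable answer per query into an oracle, and count the concepts that this oracle's answers remove. The lower bound is the adversary argument of those papers, included for completeness.

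Using a threshold in place of a greedy choice is familiar from submodular optimization [8]. Continuing until multiplicative progress fails, and then exploiting the failure, is familiar from ball-growing arguments [9]. My contribution is the price rule, together with the product inequality (1) that justifies it.

### 2.2 Cost Complexity Bounds

**Definition 2.2.** *An* oracle *$T$ assigns to each query $q$ one of its answers $T(q)$. These answers need not be consistent with a common concept. A* certificate *for $T$ is a set $R\subseteq\mathcal Q$ such that at most one concept of $\mathcal C$ lies in $T(q)$ for all $q\in R$. The* General Identification Cost *is*

$$GIC(\mathcal C,c)=\sup_T\ \inf\{c(R): R\text{ is a certificate for }T\}.$$

**Theorem 2.1** (Hanneke [1])**.** *Every concept space $\mathcal C$ and cost function $c$ satisfy*

$$GIC(\mathcal C,c)\ \le\ \mathit{CostComplexity}(\mathcal C,c)\ \le\ GIC(\mathcal C,c)\log_2|\mathcal C|.$$

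*Proof.* For the lower bound, take a learning algorithm that always spends at most $t<\infty$, and any oracle $T$. Answer according to $T$ as long as at least two concepts remain. At each such moment the history is valid for a remaining concept, so the algorithm asks another query and stays within its budget. Every query costs at least $\alpha$, so this process ends. The queries asked form a certificate for $T$ of cost at most $t$.

For the upper bound, assume that $\mathcal C$ and $GIC(\mathcal C,c)$ are finite, since otherwise the right side is infinite. Fix a price $t>GIC(\mathcal C,c)$. With $V$ denoting the current version space, the learner follows one rule.

> While some query $q$ has $|V\cap a|\le 2^{-c(q)/t}\,|V|$ for all of its answers $a$, ask any such query.

After it has spent $s$, we have $1\le|V|\le2^{-s/t}|\mathcal C|$, because $f\in V$. So the learner spends at most $t\log_2|\mathcal C|$, and in particular it stops.

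Let $V$ be the final version space, and suppose that $n=|V|\ge2$. Since the learner has stopped, every query $q$ has an answer $T(q)$ with $|V\cap T(q)|>2^{-c(q)/t}n$. This defines an oracle $T$, which has a certificate $R$ with $c(R)<t$. The set $R$ is finite, since costs are at least $\alpha$. Writing $d_q=|V\setminus T(q)|<n$, we obtain

$$2\ >\ \prod_{q\in R}2^{c(q)/t}\ \ge\ \prod_{q\in R}\Big(1+\frac{d_q}{n-d_q}\Big)\ \ge\ 1+\sum_{q\in R}\frac{d_q}{n-1}\ \ge\ 2. \tag{1}$$

The second inequality is the choice of $T$. The third comes from expanding the product, since $n-d_q\le n-1$ whenever $d_q\neq0$. The last holds because a certificate removes at least $n-1$ members of $V$.

This contradiction shows that $V=\{f\}$. Letting $t$ decrease to $GIC(\mathcal C,c)$ completes the proof. □

### 2.3 An Example: Naming a Wrong Concept

The following example shows why the classical halving argument does not suffice. Let $\mathcal C=\{h_1,\ldots,h_N\}$ with $N\ge3$. For $i<j$, let $q_{ij}$ ask the teacher to name one of $h_i,h_j$ that is not the target. Its answers are $\mathcal C^*\setminus\{h_i\}$ and $\mathcal C^*\setminus\{h_j\}$. Give these queries cost $1$, and all others infinite cost. Each of these answers excludes just one concept, and $N-1$ queries suffice to learn, so $GIC(\mathcal C,c)=\mathit{CostComplexity}(\mathcal C,c)=N-1$.

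The halving method chooses an oracle giving largest answers and asks every query in a cheapest certificate for it. Here it may choose an oracle that always names the concept of smaller index, with certificate $\{q_{iN}:i<N\}$. If $f\ne h_N$, the teacher can name $h_N$ every time. The learner then pays $N-1$ to remove a single concept.

Now apply the price rule with $t>N-1$. When $n\ge2$ concepts remain, it accepts $q_{ij}$ exactly when both $h_i$ and $h_j$ remain, since $(1+\frac1{n-1})^t\ge2$. It therefore spends exactly $N-1$ in total, which is optimal.

## 3 Pool-Based Active PAC Learning

Hanneke's reduction [1] transfers the upper bound to the PAC setting without change. The learner now receives a pool $\mathcal U$ of unlabeled examples drawn independently from an unknown distribution. Its cost function $c_{\mathcal U}$ is *sample-based*. The property needed here is that two concepts agreeing on $\mathcal U$ belong to the same answers of every finite-cost query.

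Let $\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)$ be the infimum worst-case cost of outputting a concept in $\mathcal C$ with error at most $\epsilon$, with probability at least $1-\delta$, for every target and distribution. The learner may specify the size of the pool. Let $\mathcal C[\mathcal U]\subseteq\mathcal C$ contain one representative of each labeling of $\mathcal U$ realized by $\mathcal C$, and put

$$GIC(\mathcal C,c,m)=\sup_{\mathcal U\in\mathcal X^m}GIC(\mathcal C[\mathcal U],c_{\mathcal U}).$$

**Corollary 3.1.** *Let $\mathcal C$ have VC-dimension $d\ge1$, and suppose a passive algorithm meets the above $(\epsilon,\delta)$ requirement from $m\ge d$ labeled examples. Then every sample-based cost function $c$ satisfies*

$$\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)\le GIC(\mathcal C,c,m)\,d\log_2\frac{em}{d}.$$

*Proof.* Take a pool $\mathcal U$ of size $m$. The teacher's answers to finite-cost queries are also valid for the representative of $f$ in $\mathcal C[\mathcal U]$. By Theorem 2.1, any budget exceeding $GIC(\mathcal C,c,m)\log_2|\mathcal C[\mathcal U]|$ suffices to identify this representative, and hence the labels of $\mathcal U$. Pass these labels to the passive algorithm. Sauer's Lemma, in the form $|\mathcal C[\mathcal U]|\le(em/d)^d$ for $m\ge d\ge1$ (see [10]), gives the bound. □

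The PAC lower bound in [1] does not depend on Theorem 2.1, and I do not revisit it.

## 4 Discussion and Open Problems

The base of the logarithm in Theorem 2.1 cannot be increased, since the two bounds coincide when $|\mathcal C|=2$. For larger spaces, the original proof passes through the sharper factor $H_{|\mathcal C|-1}$, where $H_k=\sum_{i=1}^k1/i$. The stopping argument gives this factor too. Let the learner accept $q$ whenever

$$c(q)\le t\,\big(H_{|V|-1}-H_{|V\cap a|-1}\big)$$

for every answer $a$ that meets $V$. Its spending telescopes to at most $tH_{|\mathcal C|-1}$. If it stops with $n\ge2$ concepts, each query has an answer $T(q)$ that removes $d_q<n$ of them and satisfies

$$c(q)>t\,(H_{n-1}-H_{n-d_q-1})\ge \frac{t\,d_q}{n-1}.$$

Summing shows that every certificate for $T$ costs at least $t$, contrary to $t>GIC(\mathcal C,c)$.

Both rules rely on the learner knowing what each question will cost. Hanneke [1] asks what can be said when the cost also depends on the target. It would be interesting to know which assumptions on that dependence allow a fixed price per bit to remain nearly optimal.
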